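# Minimax Estimation of Bounded Spatially Clustered Coefficients at Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In spatially clustered coefficient regression, each site has one observation and its own coefficient vector, which changes across few edges of a spanning tree. The error bounds of Li and Sang for this model require a restricted eigenvalue condition. We remove all conditions on the covariates and determine the minimax squared error for the coefficients separately at each design. For Gaussian errors, bounded coefficients, a tree of maximum degree at most $\Delta$, and at least $\Delta$ permitted changes, this risk equals an explicit functional of local Gram matrices, up to factors depending only on $\Delta$. With at least two covariates (counting an intercept), a known noise level and a known coefficient bound, one estimator attains this risk without knowing the number of changes. It runs in time nearly linear in the sample size and also obeys a prediction bound that involves no eigenvalue. We deduce a necessary and sufficient condition for uniform consistency, and risk bounds for Gaussian process covariates under infill sampling.

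**KEYWORDS:** Adaptive estimation; Minimax risk; Minimum spanning tree; Restricted eigenvalue condition; Varying coefficient regression.

## 1. Introduction

Environmental relationships often hold throughout a region and then change sharply at its border. The dependence of salinity on temperature, for example, differs between neighboring water masses. Recovering such a pattern from one snapshot is difficult because the covariates are themselves spatial fields. Where temperature hardly varies, its slope can hardly be separated from the intercept. The attainable accuracy must therefore depend on where the covariates are informative.

Li and Sang (2019) introduced spatially clustered coefficient (SCC) regression, which applies a lasso penalty to coefficient differences along a minimum spanning tree (MST). Let $\theta$ collect these differences and the coefficient means, and let $A$ index the means and the nonzero differences. Their Theorem 1 bounds the mean squared prediction error and the squared error in $\theta$ by multiples of
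$$\frac{\sigma^2|A|\log n}{n\Phi}\qquad\text{and}\qquad\frac{\sigma^2|A|\log n}{n\Phi^2},$$
where $\Phi$ is a restricted eigenvalue. They leave open whether this condition holds for spatially dependent covariates. In fact, for bounded covariates $\Phi=O(1/n)$ as soon as one change occurs next to a site of degree at most four (Section 2.3). Neither bound then tends to zero.

Sharper results are known for direct observations, where the only covariate is the intercept. Fan and Guan (2018) obtain the minimax squared error $\sigma^2q\log(en/q)$ for $q$ changes on sparse graphs, and show that the fused lasso misses it even on a path. See also Ortelli and van de Geer (2018) and Gao, Han, and Zhang (2020). Xu, Fan, and Negahban (2020) treat indirect observations under restricted strong convexity. That condition fails here when there are two or more covariates, since a coefficient vector can be altered at one site without altering any mean. Luo, Sang, and Mallick (2021) prove posterior concentration for random spanning tree partitions. For independent sparse coordinates with unequal noise levels, Cavalier and Reiß (2013) study estimation and Chhor, Mukherjee, and Sen (2022) find sharp testing rates. In clustered regression, by contrast, candidate clusters overlap at all scales and each has its own information matrix. To our knowledge, its minimax coefficient risk has not been determined for general designs.

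We determine this risk at every design, with no logarithmic gap, for bounded coefficients, Gaussian errors, and trees of bounded degree, when the permitted number of changes is at least the degree bound. The constants do not depend on the covariates or on their number. The upper bound uses a new estimator in place of the lasso.

Several ingredients are borrowed. Placing a change only where multiscale confidence statements conflict is the principle of Frick, Munk, and Sieling (2014) and Fryzlewicz (2021). The tuning rule follows Lepski (1991). Our auxiliary prediction step is standard segmented regression (Birgé and Massart 2001; Acharya et al. 2016) along the depth-first order of Padilla et al. (2018). The contributions are the risk formula, the reduction to a family of $O(n)$ cells that proves it, and confidence radii calibrated to the design.

Section 2 presents the estimator and the main theorem. Section 3 evaluates the risk for two kinds of covariates, and Section 4 discusses limitations. The proofs appear in the supplementary materials at the end.

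## 2. Methodology

### 2.1. Model and Estimator

Let $T$ be a tree on $\{1,\dots,n\}$, $n\ge2$, with maximum degree at most $\Delta\ge2$. For the Euclidean MST of distinct sites $s_1,\dots,s_n\in\mathbb R^2$, one may take $\Delta=6$. We observe
$$y_i=x_i^{\mathrm T}\beta_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with fixed $x_i\in\mathbb R^p$. Write $(X\beta)_i=x_i^{\mathrm T}\beta_i$ and $\|\beta\|^2=\sum_i\|\beta_i\|^2$. Norms are Euclidean for vectors and spectral for matrices. A *change edge* is an edge $(i,j)$ with $\beta_i\ne\beta_j$. The class $\mathcal B(q,M)$ consists of all $\beta$ with at most $q$ change edges and $\max_i\|\beta_i\|\le M$.

Fix $M>0$ and the noise level $\sigma>0$. For a nonempty vertex set $S$, let $G_S=\sum_{i\in S}x_ix_i^{\mathrm T}$. For $L=0,1,2,\dots$, define
$$\phi_L(S)=\sigma^2\{\operatorname{tr}G_S^{-1}+L\|G_S^{-1}\|\},\quad v_L(S)=\min\{M^2,\phi_L(S)\},\quad w_L(S)=|S|v_L(S),\tag{2}$$
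with $\phi_L(S)=\infty$ if $G_S$ is singular. Deleting edges of $T$ divides it into connected *pieces*. For real $m,q\ge1$, set
$$W_L(m)=\max_{\Pi}\sum_{S\in\Pi}w_L(S),\qquad \Psi(q)=\max_{L=0,1,\dots}e^{-L}W_L(qe^L),\tag{3}$$
where $\Pi$ ranges over partitions obtained by deleting at most $m$ edges.

The functional $\Psi(q)$ will be the minimax rate. Its term $L=0$ is the cost of estimation on the worst partition when that partition is known. Its $L$th term is the cost of locating about $q$ clusters among about $qe^L$ candidates.

We construct the estimator for each $k\in\mathcal K=\{1,2,4,\dots\}\cap[1,n]$ and then select $k$ from the data.

#### 2.1.1. Selection of Cells

Root $T$ at a leaf. For each *scale* $h\in\mathcal K$, move up from the leaves and detach the remaining subtree at a vertex as soon as it has at least $h$ vertices. Such a subtree has at most $1+(\Delta-1)(h-1)$ vertices. Join any remainder at the root to an adjacent detached set. This partitions $T$ into connected *blocks* with sizes in $[h,\Delta h]$.

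A *boundary edge* of a set has exactly one endpoint in it. The *cells* of scale $1$ are all singletons. The cells of scale $h\ge2$ are the blocks with at most two boundary edges. Cells of different scales are counted separately. There are at most $2n$ cells, and each has at most $\Delta$ boundary edges.

For a cell $Q$, let $b_Q$ be the least squares estimate from the observations in $Q$, projected onto the ball of radius $M$. Put $b_Q=0$ if $G_Q$ is singular.

#### 2.1.2. Selection of Confidence Radii and Clusters

Let $\tau_k$ be the maximum over $L$ of the $(\lfloor ke^L\rfloor+1)$th largest of the cell weights $w_L(Q)$, taken as zero if there are too few cells. Define
$$\ell(Q)=\min\{L:w_L(Q)>\tau_k\},$$
with $\min\emptyset=\infty$ and $v_\infty=M^2$. Thus at most $ke^L$ cells have $\ell(Q)=L$. Let $r_Q$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, with $r_Q^2\ge12v_{\ell(Q)}(Q)$. The *ball* of $Q$ is the closed ball with center $b_Q$ and radius $r_Q$.

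We pool cells into *groups*. A group keeps a list of its cells of smallest radius, one of which is its *leader*. A single cell is a group. Two groups are merged as follows.

- If their smallest radii differ, test whether the leaders' balls intersect. Keep the list and leader having the smaller radius.
- If their smallest radii agree, test whether each ball in the shorter list intersects the leader's ball of the longer list. Concatenate the lists and keep that leader.

Visit the vertices with children before parents. Initially no vertex is marked. At vertex $u$, let $S_u$ be the union of $\{u\}$ and the sets $S_{u'}$ of its unmarked children. Successively merge the groups of these children and the cells $Q$ with $u\in Q\subseteq S_u$. If any test fails, *mark* $u$. Otherwise the result is the group of $u$, which consists of all cells inside $S_u$, and we record its leader's center $c_u$.

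For each unmarked $u$ that is the root or has a marked parent, set $\hat\beta^k=c_u$ on $S_u$. For marked $u$, set $\hat\beta^k_u=b_{\{u\}}$. The accuracy of $\hat\beta^k$ will be measured by the positive numbers
$$U_k=k\tau_k+\sum_{i=1}^n\max\{v_0(Q):i\in Q,\ \ell(Q)=0\},\qquad \bar U_k=\max_{l\in\mathcal K,\,l\le k}U_l,\tag{4}$$
where an empty maximum is zero.

#### 2.1.3. Selection of the Tuning Parameter $k$

We first adjust $\hat\beta^k$ so that it also predicts well. Order the vertices by depth-first search, and let $\mathcal I$ consist of the prefixes and suffixes of dyadic intervals in this order. Put $V_k=\sigma^2k\{p+\log(n/k)\}$. Among partitions into members of $\mathcal I$, with a separate least squares fit on each, minimize the residual sum of squares plus $6V_k/k$ times the number of intervals. Call the fitted mean $\hat\mu^k$, and set
$$\tilde\beta^k=\arg\min_b\left\{\|b-\hat\beta^k\|^2/\bar U_k+\|Xb-\hat\mu^k\|^2/V_k\right\}.\tag{5}$$

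Let $N_k(b)^2=\|b\|^2/\bar U_k+\|Xb\|^2/V_k$ and $K=2^{21}\Delta^2$. The final estimator is $\tilde\beta=\tilde\beta^{\hat k}$, where
$$\hat k=\min\{k\in\mathcal K:N_l(\tilde\beta^k-\tilde\beta^l)^2\le8K\text{ for all }l\in\mathcal K,\ l\ge k\}.\tag{6}$$

### 2.2. Computation

We count arithmetic operations, logarithms and rounding at unit cost. The fits on all cells and on the $O(n\log n)$ members of $\mathcal I$ cost $O(np^3\log n)$, using cumulative sums for the intervals. Only $L\le\log(2n)$ enters $\tau_k$, so sorting the weights costs $O(n\log^2n)$.

For each $k$, the sweep uses $O(n\log n)$ tests, because a cell tested in an equal-radius merge moves to a list at least twice as long. The segmentation is a shortest path problem on an acyclic graph with $O(n\log n)$ arcs. Problem (5) has the solution
$$\tilde\beta_i^k=\hat\beta_i^k+x_i\,\frac{\hat\mu_i^k-x_i^{\mathrm T}\hat\beta_i^k}{\|x_i\|^2+V_k/\bar U_k}.$$
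Including (6), the total cost is $O(np^3\log n+np\log^2n)$.

### 2.3. Theoretical Properties

Unless stated otherwise, $C$ denotes a constant depending only on $\Delta$.

**Assumption 1.** The errors are independent, and $\mathbb Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

**Theorem 1.** *Let $x_1,\dots,x_n\in\mathbb R^p$ be arbitrary, and let $q\in\{1,\dots,n-1\}$.*

*(a) If the errors are independent $N(0,\sigma^2)$ and $q\ge\Delta$, then*
$$\inf_{\check\beta}\sup_{\beta\in\mathcal B(q,M)}\mathbb E\|\check\beta-\beta\|^2\ge\frac{\Psi(q)}{960\Delta^2},\tag{7}$$
*where the infimum is over all estimators.*

*(b) If Assumption 1 holds and $p\ge2$, then $\tilde\beta$, which does not use $q$, satisfies for every $\beta\in\mathcal B(q,M)$*
$$\mathbb E\|\tilde\beta-\beta\|^2\le C\Psi(q),\tag{8}$$
$$\frac1n\mathbb E\|X\tilde\beta-X\beta\|^2\le\frac{C\sigma^2q\{p+\log(n/q)\}}{n}.\tag{9}$$
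*For $p=1$, both bounds hold for $\tilde\beta^k$ with $k$ the largest power of two not exceeding $q$.*

Hence, under the conditions of (a), the minimax risk has order $\Psi(q)$ for every design and every $p$. Since $q$ can be taken no larger than $|A|$, (9) gives the prediction rate $\sigma^2|A|\log n/n$ with no factor $1/\Phi$ whenever $p=O(\log n)$. Bound (8) also applies to $\theta$, because $\|\tilde\theta-\theta\|^2\le(2\Delta+1)\|\tilde\beta-\beta\|^2$.

To see the effect of removing $\Phi$, recall the condition of Li and Sang (2019). It requires $n^{-1}\|Xb\|^2\ge\Phi\|u\|^2$ whenever the vector $u$ of differences and means of $b$ satisfies $\|u_{A^c}\|_1\le3\|u_A\|_1$. Suppose coefficient $j$ changes across an edge with an endpoint $i$ of degree at most four. Let $b$ be one in position $(i,j)$ and zero elsewhere. Then $\|u_A\|_1\ge1$, $\|u_{A^c}\|_1\le3$ and $\|u\|\ge1$, so $\Phi\le x_{ij}^2/n$.

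The next corollary identifies the condition that consistency does require. As shown in its proof, $W_0(q)$ is within a factor of eight of the worst-case minimax risk when the partition is known.

**Corollary 1.** *Under the conditions of Theorem 1(a),*
$$W_0(q)\le\Psi(q)\le CW_0(q)\log\{enM^2/W_0(q)\}.$$
*Along any sequence of such problems with $M$ and $\Delta$ fixed, $n^{-1}\mathbb E\|\check\beta-\beta\|^2$ can tend to zero uniformly over $\mathcal B(q,M)$ if and only if $W_0(q)=o(n)$.*

Thus not knowing the clusters never destroys uniform consistency. A convenient upper bound needs information at only one scale.

**Corollary 2.** *If every cell $Q$ of some scale $h$ has $\lambda_{\min}(G_Q)\ge\lambda>0$, then for $1\le q<n$,*
$$\Psi(q)\le Cqh\left[M^2+\sigma^2\{p+\log(n/q)\}/\lambda\right].$$

## 3. Design Studies

In this section $p,\sigma,M,\Delta$ are fixed, and constants may depend on them and on the stated conditions. Sites and trees are deterministic. Covariates are independent of the errors, and risks are conditional on the covariates.

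### 3.1. Study 1: Independent Covariates

**Proposition 1.** *If $\|x_i\|\le B$ for all $i$, then $\Psi(q)\ge cq\log(en/q)$. If also the $x_i$ are independent with $\mathbb Ex_ix_i^{\mathrm T}\succeq\kappa I$ for some $\kappa>0$, then $\Psi(q)=O_P(q\log n)$.*

For such covariates, Gaussian errors, and $\Delta\le q\le n^{1-\eta}$ with fixed $\eta>0$, the minimax error per site has order $q\log n/n$. For $p=1$ and $x_i\equiv1$, we have $W_0(q)\le\sigma^2(q+1)$, so the logarithm in Corollary 1 cannot be removed.

### 3.2. Study 2: Gaussian Process Covariates

**Proposition 2.** *Let $p\ge2$, $0<H\le1$, and $x_i=(1,z(s_i)^{\mathrm T})^{\mathrm T}$. Here the $s_i\in[0,1]^2$ are distinct, and $z$ is a fixed centered stationary Gaussian field with continuous paths.*

*(a) Suppose its spectral density matrix satisfies $f(\omega)\succeq c_0(1+\|\omega\|)^{-2-2H}I$ with $c_0>0$, and every disc of radius $\delta=n^{-1/(2+2H)}$ contains at most $C_0n\delta^2$ sites. Then*
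$$\Psi(q)=O_P\big(qn^{H/(1+H)}\log n\big).$$

*(b) Suppose $\mathbb E\{z_1(s)-z_1(s')\}^2\le C_0\|s-s'\|^{2H}$. On every Euclidean MST,*
$$\mathbb E\Psi(q)\ge c\min\{n,qn^{H/(1+2H)}\}.$$
*On the Hilbert path through a regular $2^j\times2^j$ grid, which is one of its MSTs, the exponent $H/(1+2H)$ improves to $H/(1+H)$.*

The exponential covariance used in the simulations of Li and Sang (2019) satisfies both covariance conditions with $H=1/2$. For sites as in (a), $q=o(n^{2/3}/\log n)$ then suffices for uniform consistency, and the Hilbert path shows that the exponent $2/3$ cannot be raised in general. With Gaussian errors, uniform consistency fails on every Euclidean MST once $q$ is of order $n^{3/4}$. The growth condition $|A|=o(n/\log n)$, which would suffice if $\Phi$ were bounded below, is therefore insufficient for these covariates, whatever the estimator.

## 4. Conclusions and Discussion

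The functional $\Psi$ measures, up to degree-dependent constants, how well a given design permits bounded clustered coefficients to be estimated. It remains informative when restricted eigenvalues vanish.

The estimator needs $\sigma$ and $M$. Some bound on the coefficients is unavoidable for $p\ge2$, since a singleton cluster has an unidentified direction. Our constants are not optimized, and (6) would need calibration for practical use. We do not claim that the prediction bound (9) is optimal at each design. Finally, $q$ counts edges at which any coefficient changes. When $p$ is large and few coordinates change at each edge, a smaller risk may be attainable.

## Supplementary Materials

### S.1. Preliminary Facts

Matrix inversion reverses the positive definite order, and $(G+G')^{-1}\preceq(G^{-1}+G'^{-1})/4$ by its operator convexity. Hence $\phi_L$ and $v_L$ decrease as the set grows, and
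$$\phi_L(S\cup S')\le\tfrac12\max\{\phi_L(S),\phi_L(S')\}\quad\text{for disjoint }S,S'.\tag{S1}$$
Since $\|G^{-1}\|\le\operatorname{tr}G^{-1}$,
$$v_L\le(1+L)v_0,\qquad v_{L+1}\le2v_L.\tag{S2}$$
The function $\Psi$ is nondecreasing. Shifting $L$ by $\lceil\log a\rceil$ in (3) gives
$$\Psi(aq)\le ea\Psi(q),\qquad a\ge1.\tag{S3}$$

We also use the inequality of Hsu, Kakade, and Zhang (2012). Under Assumption 1, for a fixed matrix $B$ and $\Sigma=BB^{\mathrm T}$, the probability that $\|B\epsilon\|^2$ exceeds $\sigma^2\{\operatorname{tr}\Sigma+2\sqrt{t\operatorname{tr}\Sigma^2}+2t\|\Sigma\|\}$ is at most $e^{-t}$. In particular,
$$\mathbb P\{\|B\epsilon\|^2>\sigma^2(2\operatorname{tr}\Sigma+3t\|\Sigma\|)\}\le e^{-t},\qquad t\ge0.\tag{S4}$$

### S.2. Passing Between Partitions and Cells

**Lemma 1.** *(a) Let $S$ be connected with $d-1$ boundary edges. If a scale $h$ satisfies $4\Delta dh\le|S|$, then $S$ contains at least $|S|/(4\Delta h)$ cells of scale $h$.*

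*(b) For a partition obtained by deleting at most $m$ edges, there is a family $F$ of at most $3m+1$ disjoint cells, each inside a piece, that covers at least a fraction $1/(8\Delta)$ of every piece.*

*Proof.* (a) The case $h=1$ is immediate. Otherwise contract the blocks of scale $h$. Those meeting $S$ form a tree with $N\ge|S|/(\Delta h)\ge4d$ nodes, at least half of which have degree at most two in that tree. Discard any block containing the endpoint in $S$ of a boundary edge of $S$. Each remaining block lies inside $S$, and all its boundary edges lead to blocks meeting $S$. So at least $N/2-d\ge N/4$ blocks are cells inside $S$.

(b) Consider a piece $S$ with $d-1$ boundary edges. If $|S|<4\Delta d$, take $\min(d,|S|)$ singletons. Otherwise let $h$ be the largest scale not exceeding $|S|/(4\Delta d)$, and take $d$ of the cells supplied by (a). They cover at least $dh\ge|S|/(8\Delta)$ vertices. The sum of $d$ over all pieces is at most $2m+(m+1)$. ∎

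The converse must handle cells that overlap across scales. Property (S1) prevents a logarithmic loss.

**Lemma 2.** *If $N\ge1$ cells each satisfy $w_L(Q)\ge\tau>0$, then $N\tau\le CW_L(\Delta N)$.*

*Proof.* Delete all boundary edges of these cells, and let $g_i$ be the value of $v_L$ on the resulting piece containing $i$. Then $\sum_ig_i\le W_L(\Delta N)$. Each given cell $Q$ is a union of pieces, so $g_i\ge v_L(Q)$ on $Q$.

First consider the given cells with $\phi_L(Q)>M^2$, and let $E$ be their union. On $E$ we have $g_i=M^2$. These cells have scale at least $\tau/(\Delta M^2)$, and at most $|E|/h$ of them have scale $h$. Their number is therefore at most
$$2\Delta M^2|E|/\tau\le2\Delta\sum_ig_i/\tau.$$

Divide the other given cells into classes
$$\mathcal H_j=\{Q:a_j/2<\phi_L(Q)\le a_j\},\qquad a_j=2^{-j}M^2,\quad j\ge0.$$
Fix $Q\in\mathcal H_j$ of scale $h$, and a scale $h'\le h$. By (S1), at most one member of $\mathcal H_j$ of scale $h'$ lies inside $Q$. Any other cell of that scale meeting $Q$ without lying inside it contains a boundary edge of $Q$, so there are at most $\Delta$ of these. Summing over $h'$, the members of $\mathcal H_j$ of scale at most $h$ that meet $Q$ have total size at most $2\Delta(\Delta+1)|Q|$.

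Select disjoint members of $\mathcal H_j$ greedily, in order of decreasing scale. Every member meets a selected one of at least its own scale. Thus
$$\sum_{Q\in\mathcal H_j}|Q|\le2\Delta(\Delta+1)\,\#\{i:g_i>a_j/2\}.$$
Multiply by $a_j$ and sum over $j$. Since $\sum_{j:a_j<2g}a_j\le4g$, the total weight of these cells is at most $8\Delta(\Delta+1)\sum_ig_i$. Each has weight at least $\tau$, which completes the proof. ∎

**Lemma 3.** *For every $k\in\mathcal K$, $\bar U_k\le C\Psi(k)$.*

*Proof.* If $\tau_k>0$, then for some $L$ there are $\lfloor ke^L\rfloor+1\le2ke^L$ cells with $w_L\ge\tau_k$. Lemma 2 gives
$$k\tau_k\le Ce^{-L}W_L(2\Delta ke^L)\le C\Psi(2\Delta k).$$
At most $k$ cells have $\ell(Q)=0$. Deleting their boundary edges shows that the sum in (4) is at most $W_0(\Delta k)\le\Psi(\Delta k)$. Now use (S3) and the monotonicity of $\Psi$. ∎

### S.3. Proof of Theorem 1(a)

*A Bayes risk bound.* Consider a prior $\beta=\sum_j\eta_jf_j$ with $\eta_j\in\{0,1\}$ and fixed orthogonal $f_j\in\mathbb R^{np}$. Its Bayes risk is $\sum_j\|f_j\|^2\,\mathbb E\operatorname{Var}(\eta_j\mid y)$. Revealing the other indicators can only reduce the $j$th term.

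Fix their values, and let $a$ and $b$ be the joint prior masses of these values with $\eta_j=0$ and with $\eta_j=1$. The likelihood ratio $\Lambda$ of the second hypothesis to the first has $\mathbb E_1\Lambda=\exp(\|Xf_j\|^2/\sigma^2)$. By Jensen's inequality, this configuration contributes
$$b\,\mathbb E_1\frac{a}{a+b\Lambda}\ge\frac{ab}{a+b\exp(\|Xf_j\|^2/\sigma^2)}\tag{S5}$$
to the expected conditional variance.

*Choice of cells.* Fix $L$ and put $m=qe^L$. Apply Lemma 1(b) to a partition attaining $W_L(m)$. Since $v_L$ is larger on subsets, we obtain at most $4m$ disjoint cells with
$$\sum_{Q\in F}w_L(Q)\ge W_L(m)/(8\Delta).$$
Let $r=\lfloor q/\Delta\rfloor\ge q/(2\Delta)$ and $g=\lceil4m/r\rceil$, so that $e^L\le g\le10\Delta e^L$. Divide $F$ into at most $r$ batches of at most $g$ cells. Any field that takes a constant value of norm at most $M$ on one cell per batch, and is zero elsewhere, belongs to $\mathcal B(q,M)$.

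*First prior.* In each batch select a cell $Q$ with the largest $w_0$. If $G_Q$ is invertible, with orthonormal eigenvectors $e_j$ and eigenvalues $\lambda_j$, use the fields
$$f_{Q,j}=\left\{\frac{v_0(Q)\sigma^2}{\phi_0(Q)\lambda_j}\right\}^{1/2}e_j1_Q.$$
If $G_Q$ is singular, use the single field $Me1_Q$, with $e$ a unit null vector. Take independent fair indicators. The coefficients then have norm at most $M$, and $\|Xf_{Q,j}\|^2\le\sigma^2$ and $\sum_j\|f_{Q,j}\|^2=w_0(Q)$. By (S5), every expected variance is at least $1/\{2(1+e)\}>1/8$. The Bayes risk is thus at least $\sum_Fw_0(Q)/(8g)$.

*Second prior.* For each $Q\in F$ with $G_Q$ invertible, let $e_Q$ be a unit eigenvector for the smallest eigenvalue, and set
$$f_Q=\min\{M^2,\sigma^2L\|G_Q^{-1}\|\}^{1/2}e_Q1_Q.$$
Set $f_Q=0$ otherwise. Independently in each batch, activate at most one cell, giving each probability $1/(2g)$. The probability of activating none is at least $1/2$, and $\exp(\|Xf_Q\|^2/\sigma^2)\le e^L\le g$. Apply (S5) to the configurations in which the other cells of the batch are inactive. The Bayes risk is at least $\sum_F\|f_Q\|^2/(4g)$.

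Since $w_L(Q)\le w_0(Q)+\|f_Q\|^2$, the larger of the two Bayes risks is at least
$$\frac{1}{12g}\sum_Fw_L(Q)\ge\frac{e^{-L}W_L(qe^L)}{960\Delta^2}.$$
Maximizing over $L$ proves (7). ∎

### S.4. Proof of Theorem 1(b)

Fix $\beta\in\mathcal B(q,M)$. In Steps 1–4, fix $k\in\mathcal K$ with $q\le2k$.

*Step 1: Few disjoint balls miss their target.* Call $Q$ *bad* if $\beta$ has a constant value $\beta_Q$ on $Q$ and $\|b_Q-\beta_Q\|>r_Q$. If $v_{\ell(Q)}(Q)=M^2$, then $r_Q>2M$ and $Q$ cannot be bad. Otherwise (S4), with $\Sigma=G_Q^{-1}$ and $t=4\ell(Q)$, gives $\mathbb P(Q\text{ bad})\le e^{-4\ell(Q)}$. Therefore
$$\sum_Q\mathbb P(Q\text{ bad})\le\sum_{L\ge0}ke^{-3L}\le2k.$$

Let $D$ be the largest number of pairwise disjoint bad cells. There are at least $2^D$ families of disjoint bad cells, counting the empty family. Disjoint cells use independent errors, so
$$\mathbb E2^D\le\prod_Q\{1+\mathbb P(Q\text{ bad})\}\le e^{2k}.$$
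Markov's inequality yields
$$\mathbb P(D>3k+2t)\le e^{-t}.\tag{S6}$$

Some set $J$ of at most $D$ vertices meets every bad cell. To construct it, choose a bad cell whose top vertex is deepest, add that vertex to $J$, discard all cells containing it, and repeat. Any undiscarded bad cell meeting the chosen cell would contain its top vertex. The chosen cells are therefore disjoint.

*Step 2: Properties of the sweep.* The sets $S_u$ for marked $u$ are disjoint, and each contains two cells with disjoint balls. Each therefore contains a change edge or a bad cell. Hence at most $q+D$ vertices are marked.

A group with smallest radius $r$, formed without a failed test, has two properties:

1. Every listed center is within $2r$ of the leader's center.
2. For every cell $Q$ in the group, $b_Q$ is within $7(r_Q-r)$ of some listed center.

Both hold for one cell and are preserved by equal-radius merges. If the group is absorbed by one of smallest radius $r'\le r/2$, the distance from $b_Q$ to the new leader's center is at most
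$$7(r_Q-r)+2r+(r+r')\le7(r_Q-r').$$
This proves both properties by induction. Consequently, if a cell $Q$ contains no marked vertex or is a singleton, then
$$\|\hat\beta_i^k-b_Q\|\le7r_Q\qquad(i\in Q).\tag{S7}$$

*Step 3: Coefficient error.* Delete the change edges and all edges incident to marked vertices or to $J$. This deletes at most $q+\Delta(q+2D)\le3\Delta k+2\Delta D$ edges. Both $\beta$ and $\hat\beta^k$ are constant on each piece. Lemma 1(b) supplies a family $F$ with $|F|\le\Delta(10k+6D)$.

Every cell in $F$ satisfies (S7). If it is not bad, the error at each of its vertices is at most $8r_Q$. If it is bad, it meets $J$ and is thus a singleton, with error at most $8\|b_Q-\beta_Q\|$. Let $Z$ be the sum of $\|b_Q-\beta_Q\|^2$ over all bad singletons. The covering property of $F$ gives
$$\|\hat\beta^k-\beta\|^2\le512\Delta\Big\{\sum_{Q\in F}|Q|r_Q^2+Z\Big\}.$$

We have $r_Q^2\le48v_{\ell(Q)}(Q)$. If $\ell(Q)\ge1$, the definition of $\ell$ and (S2) give $|Q|v_{\ell(Q)}(Q)\le2\tau_k$. This includes $\ell(Q)=\infty$, because $v_L\uparrow M^2$. The cells of $F$ with $\ell(Q)=0$ are disjoint, so their weights sum to at most $U_k-k\tau_k$. Therefore
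$$\|\hat\beta^k-\beta\|^2\le512\Delta\{96\Delta U_k(10+6D/k)+Z\}.\tag{S8}$$

For $p\ge2$, singletons have singular Gram matrices, so $Z=0$. For $p=1$, a singleton that can be bad has $v_0(\{i\})=\sigma^2/x_i^2$ and $|b_{\{i\}}-\beta_i|\le|\epsilon_i/x_i|$. Assumption 1 implies $\mathbb E\epsilon_i^4\le16\sigma^4$. By the Cauchy–Schwarz inequality, this singleton contributes at most $4v_0(\{i\})e^{-2\ell(\{i\})}$ to $\mathbb EZ$. Thus
$$\mathbb EZ\le4(U_k-k\tau_k)+4\tau_k\sum_{L\ge1}ke^{-L}\le4U_k.\tag{S9}$$

*Step 4: Prediction error.* Put $\mu=X\beta$ and $\gamma=6V_k/k$. A depth-first traversal crosses each edge at most twice, so $\beta$ has at most $2q+1$ constant runs in this order. Each run is a union of at most two members of $\mathcal I$: split it at the midpoint of the smallest dyadic interval containing it. Hence some admissible model with at most $10k$ intervals contains $\mu$.

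For a partition into $d$ intervals, let $P$ project onto the span of its model space and $\mu$. Its rank is at most $pd+1$. There are at most $\binom nd$ such partitions, and $\sum_d\binom nd(k/n)^d\le e^k$. By (S4), with probability at least $1-e^{-t}$, all partitions satisfy
$$2\|P\epsilon\|^2\le\sigma^2[4(pd+1)+6\{d\log(n/k)+k+t\}]\le\gamma d+\sigma^2(10k+6t).$$
For the selected partition, optimality gives
$$\|\hat\mu^k-\mu\|^2+\gamma d\le2\epsilon^{\mathrm T}(\hat\mu^k-\mu)+10k\gamma\le\tfrac12\|\hat\mu^k-\mu\|^2+2\|P\epsilon\|^2+10k\gamma.$$
It follows that
$$\mathbb P\{\|\hat\mu^k-\mu\|^2>140V_k(1+t/k)\}\le e^{-t}.\tag{S10}$$

*Step 5: Combination and tuning.* Define
$$\xi_k=\|\hat\beta^k-\beta\|^2/\bar U_k+\|\hat\mu^k-\mu\|^2/V_k.$$
Problem (5) is a weighted orthogonal projection onto the subspace $\{(b,Xb)\}$, which contains $(\beta,\mu)$. Hence $N_k(\tilde\beta^k-\beta)^2\le\xi_k$.

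Let $k_*$ be the largest power of two not exceeding $q$. Lemma 3 and the monotonicity of $V$ on $[1,n]$ give $\bar U_{k_*}\le C\Psi(q)$ and $V_{k_*}\le V_q$. For $p=1$, (S6) and (S8)–(S10) give $\mathbb E\xi_{k_*}\le C$, which proves the claim.

Now let $p\ge2$. Since $512\cdot96\cdot28\Delta^2+140\le K$, (S6), (S8) and (S10) give
$$\mathbb P\{\xi_k>K(1+t/k)\}\le2e^{-t}\qquad(k\ge k_*).$$
In particular, $\mathbb E\xi_k^2\le C$ and $\mathbb P(\xi_k>2K)\le2e^{-k}$.

On $\{\hat k\le k_*\}$, rule (6) implies $N_{k_*}(\tilde\beta-\beta)^2\le16K+2\xi_{k_*}$. This event therefore contributes at most $C\Psi(q)$ and $CV_q$ to the two squared errors.

If $\hat k=k>k_*$, then $k/2$ failed a comparison in (6). The norms $N_l$ are nonincreasing in $l$, so the triangle inequality forces $\xi_l>2K$ for some $l\ge k/2$. Thus $\mathbb P(\hat k=k)\le4e^{-k/2}$, and the Cauchy–Schwarz inequality gives
$$\mathbb E[\xi_k1\{\hat k=k\}]\le Ce^{-k/4}.$$
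Such $k$ exceed $q$, so $\bar U_k\le C(k/q)\Psi(q)$ by Lemma 3 and (S3), and $V_k\le(k/q)V_q$. Summing over $k$ proves (8) and (9). ∎

### S.5. Proofs of the Corollaries

*Corollary 1.* On a known piece $S$, either least squares or the zero estimate has risk at most $w_0(S)$. The first prior of Section S.3, applied to the pieces, gives Bayes risk at least $\sum_Sw_0(S)/8$. This justifies the interpretation of $W_0(q)$.

The left inequality is the term $L=0$ of (3). For the right inequality, apply the batching of Section S.3 to a partition attaining $W_0(qe^L)$, and select a cell of largest $w_0$ in each batch. Deleting their boundary edges, at most $q$ in all, makes each of them a piece. Hence
$$W_0(q)\ge W_0(qe^L)/(80\Delta^2e^L).$$
By (S2),
$$e^{-L}W_L(qe^L)\le\min\{80\Delta^2(1+L)W_0(q),\ e^{-L}nM^2\}.$$
Use the first bound for $L\le\log\{nM^2/W_0(q)\}$ and the second otherwise. The consistency criterion follows from Theorem 1, since $a\log(e/a)\to0$ as $a\to0$. ∎

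*Corollary 2.* Consider a piece $S$ with $d-1$ boundary edges. If $|S|<4\Delta dh$, then $w_L(S)\le4\Delta dhM^2$. Otherwise Lemma 1(a) gives $\lambda_{\min}(G_S)\ge\lambda|S|/(4\Delta h)$, so $w_L(S)\le4\Delta h\sigma^2(p+L)/\lambda$. Summing over pieces,
$$W_L(m)\le4\Delta h(3m+1)\{M^2+\sigma^2(p+L)/\lambda\}.$$
Use this for $L\le\log(n/q)$. Every other term of $\Psi(q)$ is at most $e^{-L}nM^2\le qM^2$. ∎

### S.6. Proofs of the Propositions

Constants here follow the convention of Section 3.

*Proposition 1.* Let $h$ be the largest scale not exceeding $\log(en/q)$, and let $L=\lceil\log\{n/(qh)\}\rceil\ge0$. Then $1+L\ge h-\log h\ge h/2$. Every block $S$ of scale $h$ has $G_S\preceq B^2\Delta hI$, so $v_L(S)\ge c$. There are at most $n/h\le qe^L$ blocks. Hence $\Psi(q)\ge ce^{-L}n\ge c'qh$.

For the upper bound, the matrix Chernoff inequality (Tropp 2012) gives
$$\mathbb P\{\lambda_{\min}(G_Q)<\kappa|Q|/2\}\le p\exp\{-\kappa|Q|/(8B^2)\}.$$
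Take a scale $h$ comparable to a sufficiently large multiple of $\log n$. A union bound and Corollary 2 finish the proof. ∎

*Proposition 2(a).* Let $\rho=\psi*\psi$, where $\psi$ is smooth, even, nonnegative, supported in the disc of radius $1/2$, and satisfies $\int\psi^2=1$. Then $0\le\rho\le\rho(0)=1$, and the Fourier transform of $\rho$ is nonnegative and rapidly decreasing. The covariance $\delta^{2H}\rho(\cdot/\delta)$ therefore has spectral density at most
$$C\delta^{2+2H}(1+\delta\|\omega\|)^{-2-2H}\le C(1+\|\omega\|)^{-2-2H}.$$
So there is $c_1>0$ such that, for every cell $Q$ and unit vector $a$, the covariance of $Z_a=(a^{\mathrm T}z(s_i))_{i\in Q}$ dominates
$$\Gamma=c_1\delta^{2H}\big(\rho((s_i-s_j)/\delta)\big)_{i,j\in Q}.$$
Bounding row sums gives $\|\Gamma\|\le b:=c_1C_0$.

Let $Q$ have a scale $h$ between $R\delta^{-2H}\log n$ and twice that value, where $R$ is a large constant. Let $P$ be the centering projection on $\mathbb R^Q$. For large $n$,
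$$\operatorname{tr}(P\Gamma P)\ge\operatorname{tr}\Gamma-b\ge\tfrac12c_1R\log n.$$
Since $\log(1+u)\ge u/2$ on $[0,1]$,
$$\mathbb Ee^{-\|PZ_a\|^2/(2b)}\le\det(I+P\Gamma P/b)^{-1/2}\le n^{-c_1R/(8b)}.$$
Hence $\mathbb P(\|PZ_a\|^2\le\log n)\le n^{(4-c_1R)/(8b)}$.

Take a union bound over the cells of scale $h$ and a $1/n$-net of the unit sphere with at most $(3n)^{p-1}$ points. The variable $B=\sup_{[0,1]^2}\|z\|$ is almost surely finite, and passing from the net to the sphere changes $\|PZ_a\|$ by at most $B/\sqrt n$. For large $R$, with probability tending to one, $\|PZ_a\|^2\ge\frac14\|a\|^2\log n$ for all these cells and all $a$. Writing $\bar z_Q$ for the cell mean, we obtain for every $a_0\in\mathbb R$
$$\sum_{i\in Q}\{a_0+a^{\mathrm T}z(s_i)\}^2=|Q|(a_0+a^{\mathrm T}\bar z_Q)^2+\|PZ_a\|^2\ge\frac{(a_0^2+\|a\|^2)\log n}{8(1+B^2)}.$$
Corollary 2 gives $\Psi(q)=O_P(qh)$, and $h\asymp n^{H/(1+H)}\log n$. ∎

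*Proposition 2(b).* For $i_0\in S$, evaluate the quadratic form of $G_S$ at $(-z_1(s_{i_0}),1,0,\dots,0)$. This gives
$$\mathbb E\lambda_{\min}(G_S)\le C_0|S|\operatorname{diam}(S)^{2H}.$$
Also $v_0(S)\ge\{M^{-2}+\lambda_{\min}(G_S)/\sigma^2\}^{-1}$. By Jensen's inequality, $\mathbb Ev_0(S)\ge c$ whenever $|S|\operatorname{diam}(S)^{2H}\le C$.

A Euclidean MST in the unit square has length $O(\sqrt n)$, by comparison with a path sweeping horizontal strips of height about $n^{-1/2}$. So at least half of its blocks of scale $h$ have diameter $O(h/\sqrt n)$, and these cover at least $n/(2\Delta)$ sites. Choose $h\asymp n^{H/(1+2H)}$. For the Hilbert path, use instead its partition into subsquares of $h=4^l$ sites. These have diameter $O(\sqrt{h/n})$, and we choose $h\asymp n^{H/(1+H)}$.

In both cases $\mathbb E\Psi(n/h)\ge\mathbb EW_0(n/h)\ge cn$. Monotonicity and (S3) give $\mathbb E\Psi(q)\ge c\min(n,qh)$. ∎
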